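\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{The dimension needed to induce all weighted majority tournaments under norms $\ell_1$ and $\ell_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under norm $\ell_2$, voters and candidates in the plane can induce every weighted tournament whose weights have the same parity. Under norms $\ell_1$ and $\ell_\infty$, the known planar construction is limited to bipartite tournaments. We ask how many dimensions these two norms need in order to induce all such weighted tournaments on $n$ candidates, with no limit on the number of voters. We prove that the answer is
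$\log\log n-2\log\log\log n+O(1)$
under $\ell_1$, and $\Theta(\sqrt{\log n})$ under $\ell_\infty$, with logarithms in base~2. The upper bounds are attained by a placement of the candidates that does not depend on the tournament. The lower bounds hold for almost all tournaments, even if only the directions of the majority comparisons are prescribed.
\end{abstract}

\section{Introduction}

Many voting rules, including those of Kemeny and Slater, depend on a profile only through its pairwise majority margins. By the theorems of McGarvey~\cite{mcgarvey} and Debord~\cite{debord}, these margins are arbitrary, except that they all have the same parity. A basic question about a domain restriction is whether it removes any of this freedom. Single-peakedness does, since it forbids majority cycles. The two-crossing property does not~\cite{twocrossing}.

Escoffier, Spanjaard and Tydrichov\'a~\cite{source} studied this question for Euclidean preferences in the plane. Under norm $\ell_2$, they obtained every weighted tournament with weights of the same parity. Under norms $\ell_1$ and $\ell_\infty$, they obtained the bipartite ones with even weights, which suffice for their hardness results. Some restriction is unavoidable for these two norms: Lassota, Vetta and von Stengel~\cite{lassota} proved that the majority tournament then has a dominating set of size at most four.

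This note asks how many dimensions it takes to lift the restriction. For $p\in\{1,2,\infty\}$, let $\delta_p(n)$ be the least $d$ such that every weighted tournament on $n$ candidates, with weights of the same parity, is induced by a $d$-Euclidean profile under $\ell_p$. Thus $\delta_2(n)\le2$. For the other two norms, the available upper bounds come from embedding a whole profile. This can be done in dimension $n-1$, and also in dimension equal to the number of voters (see~\cite{bogomolnaia,chen,lassota,zeitlin}). If only the directions of the arcs matter, the bound of Erd\H{o}s and Moser~\cite{erdosmoser} on the number of voters therefore gives dimension $O(n/\log n)$. We are not aware of a published lower bound that grows with $n$.

It turns out that very few dimensions are needed, and that the two norms, which are equivalent in the plane, behave very differently. All logarithms are in base~2, and we write
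\[
\lambda(n)=\log\log n-2\log\log\log n .
\]

\begin{theorem}\label{th:main}
For all sufficiently large $n$,
\[
\lambda(n)<\delta_1(n)<\lambda(n)+8
\qquad\text{and}\qquad
\sqrt{\log n}<\delta_\infty(n)\le 2\sqrt{\log n}+4 .
\]
\end{theorem}

We derive Theorem~\ref{th:main} from two stronger statements. The first is a version of Debord's theorem in which the candidates are placed once and for all.

\begin{theorem}\label{th:upper}
Let $d\ge4$ and $q=\lfloor (d-2)^2/4\rfloor$. Suppose that $\log n\le q\,2^{d-4}$ (resp.\ $\log n\le q$). Then $n$ candidates can be placed in $\R^d$ so that every weighted tournament on them with weights of the same parity is induced by some voters in $\R^d$ under norm $\ell_1$ (resp.\ $\ell_\infty$).
\end{theorem}

In the second statement, the candidates may move with the tournament, and the margins are free.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, and suppose that $d\le\lambda(n)$ (resp.\ $d\le\sqrt{\log n}$). Then at most a fraction $2^{-n}$ of the tournaments on $n$ labelled candidates are majority tournaments of $d$-Euclidean profiles under norm $\ell_1$ (resp.\ $\ell_\infty$).
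\end{theorem}

A tournament can be viewed as a weighted tournament with unit weights, so the two theorems also describe the typical case.

\begin{corollary}
Let $n$ be sufficiently large and $p\in\{1,\infty\}$. For all but a fraction $2^{-n}$ of the tournaments on $n$ labelled candidates, the least dimension in which the tournament is a majority tournament under $\ell_p$ satisfies the bounds given for $\delta_p(n)$ in Theorem~\ref{th:main}.
\end{corollary}

That the unit balls of $\ell_1$ and $\ell_\infty$ have $2^d$ and $2d$ facets is already known to matter, since these numbers bound how many candidates can be ranked last~\cite{plane}. Our proofs show that the ratio of $\log n$ to the number of facets is governed by a further quantity: the number of ways in which a hyperplane can split the vertices of the dual ball. The pairs of voters in our construction are adapted from the square construction of~\cite{source}. The lower bound extends the partition of the plane into four median quadrants used in~\cite{lassota}, and concludes by counting, as Stearns~\cite{stearns} did for the number of voters.

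Section~\ref{sec:def} fixes the notation. Section~\ref{sec:general} gives a construction for polyhedral norms, which Sections~\ref{sec:l1} and~\ref{sec:linf} apply to $\ell_1$ and $\ell_\infty$. Section~\ref{sec:lower} proves Theorem~\ref{th:lower} and deduces Theorem~\ref{th:main}.

\section{Definitions and notations}\label{sec:def}

\subsection{Euclidean preferences and weighted tournaments}

A profile consists of a set $C$ of $n$ candidates and a finite multiset $V$ of voters, each with a strict ranking $>_v$ of $C$.

\begin{definition}
A profile is \emph{$d$-Euclidean} under a norm $\|\cdot\|$ on $\R^d$ if its voters and candidates can be placed in $\R^d$ so that $a>_v b$ exactly when $\|a-v\|<\|b-v\|$.
\end{definition}

We identify voters and candidates with their positions. Several voters may share a position. Under $\ell_1$ and $\ell_\infty$, a $d$-Euclidean profile is also $(d+1)$-Euclidean, as one can append a zero coordinate.

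A \emph{weighted tournament} on $C$ is an integer function $w$ on the ordered pairs of distinct candidates, with $w(b,a)=-w(a,b)$. Its weights have the same parity if all its values, including any zeros, are congruent modulo~2.

\begin{definition}
A profile \emph{induces} the weighted tournament
\[
w(a,b)=|\{v\in V:a>_v b\}|-|\{v\in V:b>_v a\}| .
\]
If no value is zero, the arcs $(a,b)$ with $w(a,b)>0$ form the \emph{majority tournament} of the profile. We call $C\subset\R^d$ \emph{universal} if every weighted tournament on $C$ with weights of the same parity is induced by some voters in $\R^d$.
\end{definition}

A subset of a universal set is universal: extend the weighted tournament with weights of the right parity, induce it, and delete the extra candidates.

\subsection{Polyhedral norms}

A polyhedral norm on $\R^d$, with $d\ge2$, has the form
\[
\|x\|=\max_{f\in F}f(x),\qquad F=\{\pm f_1,\dots,\pm f_k\},
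\]
where the linear forms in $F$ are the vertices of a polytope $P$, the dual unit ball. By an \emph{edge} we mean an ordered pair $(f,g)$ of adjacent vertices of $P$.

A vector $u\in\R^d$ is \emph{regular} if $f(u)\ne0$ for all $f\in F$. Its \emph{sign vector} is
\[
\sigma(u)=(\sgn f_1(u),\dots,\sgn f_k(u)).
\]
We say that $u$ \emph{cuts} the edge $(f,g)$ if $f(u)g(u)<0$.

\begin{example}
Under $\ell_1$, the polytope $P$ is the cube with vertex set $\{-1,1\}^d$. Here $k=2^{d-1}$, and two vertices are adjacent when they differ in one coordinate. Under $\ell_\infty$, the vertices of $P$ are the coordinate forms and their negatives. Here $k=d$, and two distinct vertices are adjacent unless they are opposite.
\end{example}

\begin{lemma}\label{lem:edge}
Let $u,u'$ be regular, with $\sigma(u')\ne\pm\sigma(u)$. Among the edges $(f,g)$ with $f(u)>0>g(u)$, there is one with $f(u'),g(u')<0$, and one with $f(u'),g(u')>0$.
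\end{lemma}

\begin{proof}
The vertices that are negative on $u'$ induce a connected subgraph of the graph of $P$. Indeed, from each of them a path with decreasing values on $u'$ leads to the face where this value is minimal, and the graph of that face is connected. Since $F=-F$ and $\sigma(u')\ne\pm\sigma(u)$, this subgraph contains a vertex that is positive on $u$ and a vertex that is negative on $u$. A path between them contains the first edge. For the second, replace $u'$ by $-u'$.
\end{proof}

\subsection{Two kinds of voters}

All our voters will be far from the candidates, in a direction where only one or two forms of $F$ matter.

\begin{lemma}\label{lem:voters}
Let $C\subset\R^d$ be finite, with $b-a$ regular for all distinct $a,b\in C$.
\begin{enumerate}
\item For each $f\in F$, there is a voter who ranks the candidates by increasing value of $f$. We call her an \emph{$f$-voter}.
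\item Let $(f,g)$ be an edge, and let $t\in\R$ differ from all the numbers $f(b)-g(a)$ with $a,b\in C$. There are two voters who together give $w(a,b)=2$ whenever
\begin{equation}\label{eq:pair}
f(b-a)>0>g(b-a)\quad\text{and}\quad f(b)-g(a)>t,
\end{equation}
and who cancel each other on every pair that satisfies~\eqref{eq:pair} in neither order.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, choose $x$ such that $f$ is the only form of $F$ with maximal value on $x$. If $K$ is large and $v=-Kx$, then $\|c-v\|=f(c)+Kf(x)$ for all $c\in C$.

For the second part, choose $x$ such that $f$ and $g$ are the only forms with maximal value on $x$, and choose $x'$ with $g(x')-f(x')=t$. If $K$ is large and $v=-Kx-x'$, then
\[
\|c-v\|=\max\{f(c),\,g(c)+t\}+f(Kx+x')\qquad(c\in C).
\]
We pair $v$ with a $(-g)$-voter. Consider two candidates, named so that $f(a)<f(b)$. If $g(a)<g(b)$, then $v$ prefers $a$ and her partner prefers $b$. If $g(a)>g(b)$, the partner prefers $a$. In this case the largest of the numbers $f(a)$, $f(b)$, $g(a)+t$, $g(b)+t$ is $f(b)$ or $g(a)+t$. Hence $v$ prefers $a$ if $f(b)>g(a)+t$, and prefers $b$ otherwise.
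\end{proof}

\section{A construction for polyhedral norms}\label{sec:general}

The next proposition reduces Theorem~\ref{th:upper} to finding suitable vectors and edges.

\begin{proposition}\label{prop:general}
Let $U_1,\dots,U_J$ be nonempty finite sets of regular vectors, and let $R_1,\dots,R_J$ be sets of $r\ge1$ edges each. Suppose that, for every $m$:
\begin{enumerate}
\item[(A)] the vectors of $U_m$ have distinct sign vectors;
\item[(B)] $f(u)>0>g(u)$ for all $u\in U_m$ and $(f,g)\in R_m$;
\item[(C)] if $m'\ne m$, no vector of $U_{m'}$ cuts an edge of $R_m$;
\item[(D)] if $m'<m$ and $u\in U_{m'}$, then $f(u)-g(u)$ is positive for some $(f,g)\in R_m$ and negative for another.
\end{enumerate}
Then there is a universal set of $n=\prod_{m=1}^J(|U_m|+1)$ candidates.
\end{proposition}

The candidates will be the leaves of a binary tree. We first learn to change simultaneously the margins of all pairs that are separated at a given node, and then to change the margin of a single pair.

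The four conditions survive small perturbations of the vectors. We may therefore assume that $f(u)\ne g(u)$ for every edge $(f,g)$ of $P$ and every $u\in\bigcup_mU_m$.

\subsection{Placing the candidates}

For a regular vector $u$, put
\[
\pi(u)=\sum_{i=1}^k2^i\sgn f_i(u).
\]
This integer determines $\sigma(u)$, so by (A) the function $\pi$ is injective on each $U_m$.

We use rooted binary trees, and reserve the word \emph{node} for internal vertices. The nodes are ordered \emph{from left to right} by putting each node after its left subtree and before its right subtree. Let $B_m$ be any such tree with $|U_m|$ nodes, and hence $|U_m|+1$ leaves. Label its nodes with the vectors of $U_m$ so that $\pi$ strictly decreases from left to right.

Start from a single leaf. For $m=1,\dots,J$, replace every current leaf by a copy of $B_m$, called a \emph{block of stage $m$}. The final tree has $n$ leaves. Let $N_m$ be the set of its nodes of stage $m$, and let $u_\nu$ be the label of node $\nu$. We have
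\begin{equation}\label{eq:distinct}
\sigma(u_\mu)\ne\pm\sigma(u_\nu)\quad\text{whenever $\mu$ is a proper descendant of $\nu$.}
\end{equation}
Indeed, if the two nodes have the same stage, they lie in the same block. Their sign vectors are then distinct by (A), and not opposite by (B). If their stages differ, then by (B) and (C) the two labels do not cut the same edges.

Number the nodes $1,\dots,n-1$, with each node before its descendants, and identify nodes with their numbers. Place the root at the origin. If $\nu$ is placed at $z_\nu$, place its left child at $z_\nu-\epsilon^\nu u_\nu$ and its right child at $z_\nu+\epsilon^\nu u_\nu$. The candidates are the leaves. Thus a candidate below $\nu$ lies at
\begin{equation}\label{eq:position}
z_\nu\pm\epsilon^\nu u_\nu+O(\epsilon^{\nu+1}),
\end{equation}
with sign $+$ in the right subtree and $-$ in the left one. We fix $\epsilon>0$ small enough that the leading term decides each of the finitely many comparisons below.

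Let $E_\nu$ be the set of pairs $(a,b)$ with $a$ in the left subtree of $\nu$ and $b$ in the right one. By~\eqref{eq:position}, such a pair satisfies $\sigma(b-a)=\sigma(u_\nu)$. Every pair of candidates appears in $E=\bigcup_\nu E_\nu$ in exactly one order, so weighted tournaments are vectors of $\Z^E$. Write $\one_X$ for the indicator vector of $X\subseteq E$, and put $e_\nu=\one_{E_\nu}$. Define
\[
M=\{x\in\Z^E:\ 2x\text{ is induced by some voters in }\R^d\}.
\]
This set is closed under addition, and it contains $0$ (take an $f$-voter and a $(-f)$-voter).

It suffices to prove that $M=\Z^E$. This gives all even weighted tournaments. An odd one is the sum of an even one and the weighted tournament of a single $f$-voter.

Lemma~\ref{lem:voters} provides our first elements of $M$. Taking $2^{i+1}$ copies of an $f_i$-voter for each $i$ gives
\begin{equation}\label{eq:pi}
\sum_\nu\pi(u_\nu)\,e_\nu\in M .
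\end{equation}
For an edge $\rho=(f,g)$ and an admissible threshold $t$, let $y_{\rho,t}\in M$ be half the weighted tournament of the two voters of Lemma~\ref{lem:voters}.

To describe $y_{\rho,t}$, put $\theta_\rho(a,b)=f(b)-g(a)$. If $u_\nu$ cuts $\rho$, let $E_\nu^\rho$ consist of the pairs of $E_\nu$, each ordered so that $f(b-a)>0$. So $E_\nu^\rho$ is $E_\nu$ if $f(u_\nu)>0$, and is its reverse otherwise. The weighted tournament $y_{\rho,t}$ has an arc of weight~1 on each pair of these sets with $\theta_\rho>t$, and no other arc.

Finally, define a total order $\prec_\rho$ on the nodes. Each node $\kappa$ is put between its two subtrees. The left subtree comes first if $(f-g)(u_\kappa)>0$, and the right subtree comes first otherwise.

\begin{lemma}\label{lem:order}
If $u_\mu$ and $u_\nu$ cut $\rho$ and $\mu\prec_\rho\nu$, then every value of $\theta_\rho$ on $E_\mu^\rho$ is smaller than every value on $E_\nu^\rho$.
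\end{lemma}

\begin{proof}
Let $\kappa$ be the lowest common ancestor of $\mu$ and $\nu$, and put $h=f-g$. By~\eqref{eq:position}, a pair inside the right (resp.\ left) subtree of $\kappa$ has
\[
\theta_\rho=h(z_\kappa)\pm\epsilon^\kappa h(u_\kappa)+O(\epsilon^{\kappa+1}),
\]
with sign $+$ (resp.\ $-$). As $h(u_\kappa)\ne0$, the two subtrees compare as prescribed by $\prec_\rho$. If $\kappa\in\{\mu,\nu\}$, the pairs of $E_\kappa^\rho$ have
\[
\theta_\rho=h(z_\kappa)\pm\epsilon^\kappa(f+g)(u_\kappa)+O(\epsilon^{\kappa+1}).
\]
Since $u_\kappa$ cuts $\rho$, we have $|(f+g)(u_\kappa)|<|h(u_\kappa)|$. These values therefore lie between those of the two subtrees.
\end{proof}

\subsection{Adjusting the margins at one node}

\begin{lemma}\label{lem:node}
For every node $\nu$, both $e_\nu$ and $-e_\nu$ belong to $M$.
\end{lemma}

\begin{proof}
Let $\rho=(f,g)\in R_m$. By (B) and (C), the nodes whose labels cut $\rho$ are exactly those of $N_m$, and $E_\nu^\rho=E_\nu$ for each of them. By Lemma~\ref{lem:order}, the sum of the $e_\nu$ over any final segment of $(N_m,\prec_\rho)$ equals $y_{\rho,t}$ for a suitable $t$. The reversed edge $(g,f)$, with a very negative threshold, gives $-\sum_{\nu\in N_m}e_\nu$. Consequently,
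\begin{equation}\label{eq:monotone}
\sum_{\nu\in N_m}\phi(\nu)\,e_\nu\in M\quad\text{whenever $\phi:N_m\to\Z$ is nondecreasing for $\prec_\rho$.}
\end{equation}

We claim that there are functions $\phi_\rho:N_m\to\Z$, for $\rho\in R_m$, such that $\phi_\rho$ is \emph{strictly} increasing for $\prec_\rho$ and
\begin{equation}\label{eq:cancel}
\sum_{\rho\in R_m}\phi_\rho(\nu)=-r\,\pi(u_\nu)\qquad(\nu\in N_m).
\end{equation}
We construct them on larger and larger subtrees. On a single block of stage $m$, condition (B) shows that every $\prec_\rho$ is the left-to-right order. There we take $\phi_\rho(\nu)=-\pi(u_\nu)$.

Now let $\kappa$ be a node of an earlier stage, and suppose that the functions have been constructed separately on each of its two subtrees. Let $r_+$ and $r_-$ count the edges $(f,g)\in R_m$ for which $(f-g)(u_\kappa)$ is positive and negative, respectively. Both numbers are nonzero by (D). On the right subtree, add $Kr_-$ to $\phi_\rho$ for each edge of the first kind, and subtract $Kr_+$ for each edge of the second kind. This preserves~\eqref{eq:cancel}. The right subtree comes last in $\prec_\rho$ exactly for the edges of the first kind. So, for a large integer $K$, each $\phi_\rho$ is strictly increasing on the union of the two subtrees. On reaching the root we obtain the claim.

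Apply the claim at every stage. By~\eqref{eq:cancel},
\[
r\sum_\nu\pi(u_\nu)\,e_\nu+\sum_{m=1}^J\ \sum_{\rho\in R_m}\ \sum_{\nu\in N_m}\phi_\rho(\nu)\,e_\nu=0 .
\]
Given $\nu\in N_m$, choose one $\rho\in R_m$ and change $\phi_\rho(\nu)$ by $\pm1$. The function $\phi_\rho$ remains nondecreasing, because it was strictly increasing and integer-valued. The left-hand side becomes $\pm e_\nu$, and it belongs to $M$ by~\eqref{eq:pi} and~\eqref{eq:monotone}.
\end{proof}

\subsection{Adjusting the margin of one pair}

Fix a node $\nu$, and let $R$ be the set of \emph{all} edges $(f,g)$ of $P$ with $f(u_\nu)>0>g(u_\nu)$.

We split $E_\nu$ recursively into \emph{boxes}. A box has the form $A\times B$, where $A$ and $B$ are the leaf sets of two subtrees. The only box of depth~0 is $E_\nu$. If a box contains more than one pair, at least one of the roots of its two subtrees is a node. Let $\mu$ be the one with the smallest number. Splitting the corresponding factor between the two children of $\mu$ divides the box into two \emph{halves}, which are boxes of the next depth. The process ends with single pairs.

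Let $\rho=(f,g)\in R$. By~\eqref{eq:position} and the choice of $\mu$, the values of $\theta_\rho$ on the box are
\[
\text{const}\pm\epsilon^\mu f(u_\mu)+O(\epsilon^{\mu+1})
\qquad\text{or}\qquad
\text{const}\mp\epsilon^\mu g(u_\mu)+O(\epsilon^{\mu+1}),
\]
according to whether $B$ or $A$ is split. The upper sign refers to the right child of $\mu$. This gives two properties:
\begin{enumerate}
\item[(i)] For every $\rho\in R$, all the values of $\theta_\rho$ on one half exceed all its values on the other half.
\item[(ii)] Each half is the higher one for some $\rho\in R$. This follows from Lemma~\ref{lem:edge} with $u=u_\nu$ and $u'=u_\mu$, which applies by~\eqref{eq:distinct}.
\end{enumerate}

We show by induction on the depth that $\pm\one_X\in M$ for every box $X$. For depth~0 this is Lemma~\ref{lem:node}. Assume that it holds up to depth $j$, and let $X$ be a box of depth $j$ with halves $X'$ and $X''$. By (ii), we can choose $\rho\in R$ and an admissible $t$ such that $\theta_\rho>t$ on $X'$ and $\theta_\rho<t$ on $X''$.

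The set $E_\nu\setminus X$ is the disjoint union of the halves discarded on the way from $E_\nu$ to $X$. These have depth at most $j$. By (i), each of them lies entirely above or entirely below $X$ for $\theta_\rho$. Hence $y_{\rho,t}$ is constant on each of them. It is also constant on $E_\kappa$ for every $\kappa\ne\nu$: it vanishes there if $u_\kappa$ does not cut $\rho$, and otherwise Lemma~\ref{lem:order} applies, since $t$ lies between two values of $\theta_\rho$ on $E_\nu$.

Thus $\one_{X'}-y_{\rho,t}$ is an integer combination of the vectors $e_\kappa$ and of indicators of boxes of depth at most $j$. It belongs to $M$ by Lemma~\ref{lem:node} and the induction hypothesis, so $\one_{X'}\in M$. Symmetrically, $\one_{X''}\in M$. Finally, $-\one_{X'}=\one_{X''}-\one_X$ and $-\one_{X''}=\one_{X'}-\one_X$ belong to $M$, which completes the induction.

Every single pair is a box for some $\nu$. Therefore $M=\Z^E$, and Proposition~\ref{prop:general} is proved. \qed

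\section{Proof of Theorem~\ref{th:upper} under $\ell_1$}\label{sec:l1}

Put $D=d-2$. We write the vertices of the cube $P$ as $(\pm1,\pm1,x)$ with $x\in\{-1,1\}^D$. Each stage will use hyperplanes that cut off one vertex from the face $(1,1,*)$, while splitting the face $(1,-1,*)$ in many different ways.

The stages are indexed, in any order, by
\[
S=\Big\{s\in\{-1,1\}^D:\ s_1=1,\ \prod_{i=1}^Ds_i=1\Big\},\qquad |S|=2^{d-4}.
\]
For $I\subseteq\{1,\dots,D\}$, let $s^I$ be obtained from $s$ by changing the signs of the coordinates in $I$.

\medskip
\noindent{\bf Explicit construction}

\smallskip
For $s\in S$, take the $r=D$ edges
\[
R_s=\big\{\big((1,1,s),\,(1,1,s^{\{i\}})\big):\ 1\le i\le D\big\}.
\]
Let $j=\lfloor D/2\rfloor$. Consider the weight vectors $\alpha\in\Z^D$ with
\[
\alpha_i=2^{i-1}\quad(i\le j),\qquad 1\le\alpha_i\le2^j\quad(i>j).
\]
There are $2^{j(D-j)}=2^q$ of them. (Such weights are a standard source of many threshold functions; see~\cite{muroga} for background.) Write $\alpha(I)=\sum_{i\in I}\alpha_i$. Let $U_s$ consist of the vectors
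\[
u=\Big(2^j+1-\sum_{i=1}^D\alpha_i,\ \ -2^j,\ \ \alpha_1s_1,\ \dots,\ \alpha_Ds_D\Big).
\]
For every $I$, we have
\begin{equation}\label{eq:cube}
\langle(1,1,s^I),u\rangle=1-2\alpha(I),\qquad
\langle(1,-1,s^I),u\rangle=2^{j+1}+1-2\alpha(I).
\end{equation}
Up to sign, these are the values on $u$ of all the vertices of $P$. They are odd, so $u$ is regular. We now check the four conditions.

\begin{itemize}
\item[(A)] Fix $i>j$. As $I$ ranges over the subsets of $\{1,\dots,j\}$, the sum $\alpha(I)$ takes each value $0,\dots,2^j-1$ once. By~\eqref{eq:cube}, exactly $2^j-\alpha_i+1$ of the corresponding vertices $(1,-1,s^{I\cup\{i\}})$ are positive on $u$. So, for fixed $s$, the sign vector of $u$ determines $\alpha$.
\item[(B)] By~\eqref{eq:cube}, the only vertex of the face $(1,1,*)$ that is positive on $u\in U_s$ is $(1,1,s)$.
\item[(C)] Let $s'\in S\setminus\{s\}$. Since $s$ and $s'$ differ in at least two coordinates, $(1,1,s')$ is not an end of any edge of $R_s$. Both ends of such an edge are therefore negative on every vector of $U_{s'}$.
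\item[(D)] Let $u\in U_{s'}$ have weights $\alpha$, where $s'\ne s$. For the $i$-th edge of $R_s$, we have $f(u)-g(u)=2\alpha_is_is'_i$. This is positive for $i=1$, and negative for any $i$ with $s_i\ne s'_i$.
\end{itemize}
Proposition~\ref{prop:general} gives a universal set of $(2^q+1)^{2^{d-4}}\ge2^{q2^{d-4}}$ candidates, and any $n$ of them will do. \qed

\section{Proof of Theorem~\ref{th:upper} under $\ell_\infty$}\label{sec:linf}

Here each stage has its own coordinate, and about half of the coordinates are shared by all stages in order to vary the sign vectors. Put $D=d-2$ and $J=\lfloor D/2\rfloor$, and denote the coordinate forms by
\[
x_0,\ x_0',\ x_1,\dots,x_J,\ \xi_1,\dots,\xi_{D-J}.
\]

\noindent{\bf Explicit construction}

\smallskip
For $1\le m\le J$, take $R_m=\{(x_0,x_m),(x_0',x_m)\}$. Let $U_m$ consist of the $2^{D-J}$ vectors with
\[
x_0=1,\qquad x_0'=3,\qquad x_m=-2,\qquad x_i=2\ \ (1\le i\le J,\ i\ne m),
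\]
and with $\xi_1,\dots,\xi_{D-J}\in\{-1,1\}$ arbitrary.

These vectors are regular, and (A) and (B) are immediate. On a vector of $U_{m'}$ with $m'\ne m$, the forms $x_0,x_0',x_m$ take the values $1,3,2$. All three are positive, which gives (C). Moreover, $x_0-x_m=-1$ and $x_0'-x_m=1$ there, which gives (D). Proposition~\ref{prop:general} yields a universal set of $(2^{D-J}+1)^J\ge2^q$ candidates. \qed

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:main}}\label{sec:lower}

We will partition the candidates into a bounded number of classes, within each of which the majority relation has a short description. We use Schl\"afli's bound (see~\cite{cover}): $H\ge1$ hyperplanes through the origin divide $\R^j$ into at most
\begin{equation}\label{eq:regions}
2\sum_{i=0}^{j-1}\binom{H-1}{i}\le2H^{j-1}
\end{equation}
open regions.

\begin{proposition}\label{prop:lower}
Consider a polyhedral norm with $F=\{\pm f_1,\dots,\pm f_k\}$. Let $\Sigma$ be the set of sign vectors of regular vectors, and put $T=2(|\Sigma|/2)^{k-1}$. If
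\begin{equation}\label{eq:large}
n\ge T\,(2\log T+2k\log n+3),
\end{equation}
then at most a fraction $2^{-n}$ of the tournaments on $n$ labelled candidates are majority tournaments of profiles that are Euclidean under this norm.
\end{proposition}

\begin{proof}
Take such a profile with no zero margin. As preferences are strict, we can move the candidates slightly so that all their differences are regular. We can also assume that $|V|$ is odd. Otherwise all margins have absolute value at least~2, and duplicating one voter does not change the majority tournament.

For each voter $v$ and candidate $a$, choose $f_{v,a}\in F$ with $\|a-v\|=f_{v,a}(a-v)$. Define $\beta(a)\in\Z^k$ by
\[
\beta_i(a)=|\{v:f_{v,a}=f_i\}|-|\{v:f_{v,a}=-f_i\}| .
\]
For any other candidate $b$,
\[
\|b-v\|\ge f_{v,a}(b-v)=\|a-v\|+f_{v,a}(b-a).
\]
So $v$ prefers $a$ to $b$ whenever $f_{v,a}(b-a)>0$. Summing over the voters gives
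\begin{equation}\label{eq:margin}
w(a,b)\ \ge\ \sum_{v\in V}\sgn f_{v,a}(b-a)\ =\ \langle\beta(a),\sigma(b-a)\rangle .
\end{equation}

For each $\sigma\in\Sigma$, the integer $\langle\beta(a),\sigma\rangle$ has the parity of $|V|$, and is thus nonzero. Call the function $\sigma\mapsto\sgn\langle\beta(a),\sigma\rangle$ on $\Sigma$ the \emph{type} of $a$. Since $\Sigma=-\Sigma$, types correspond to regions cut out by $|\Sigma|/2$ hyperplanes of $\R^k$. By~\eqref{eq:regions}, they belong to a set of size at most $T$ that depends only on the norm.

Suppose that $a$ and $b$ have the same type $\tau$. If $\tau(\sigma(b-a))=1$, then $a$ beats $b$ by~\eqref{eq:margin}. Otherwise $\tau(\sigma(a-b))=1$, and $b$ beats $a$ by~\eqref{eq:margin} with the roles exchanged. The majority tournament is therefore determined by:
\begin{itemize}
\item the types of the candidates, for which there are at most $T^n$ choices;
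\item the $k$ orders of the candidates by $f_1,\dots,f_k$, which determine all the vectors $\sigma(b-a)$, and for which there are at most $n^{kn}$ choices;
\item the directions of the arcs between candidates of different types.
\end{itemize}
By convexity, at least $n(n/T-1)/2$ pairs consist of two candidates of the same type. The fraction of the $2^{\binom n2}$ tournaments that can occur is thus at most
\[
T^n\,n^{kn}\,2^{-n(n/T-1)/2},
\]
which is at most $2^{-n}$ by~\eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $L=\log n$. It suffices to treat the largest allowed value of $d$.

Under $\ell_1$, we have $k=2^{d-1}$, and~\eqref{eq:regions} in $\R^d$ gives $|\Sigma|/2\le k^{d-1}=2^{(d-1)^2}$. The assumption $d\le\lambda(n)$ implies $d\le\log L$ and $2^d\le L/(\log L)^2$. Hence
\[
\log T\le1+(d-1)^22^{d-1}\le1+L/2 .
\]
The right-hand side of~\eqref{eq:large} is then $O(\sqrt n\,L^2)$, so~\eqref{eq:large} holds for large $n$.

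Under $\ell_\infty$, we have $k=d$ and $|\Sigma|=2^d$. If $d\le\sqrt L$, then
\[
\log T=(d-1)^2+1\le L-2\sqrt L+2 .
\]
Thus $n/T\ge2^{2\sqrt L-2}$, whereas $2\log T+2k\log n+3=O(L^{3/2})$. Again~\eqref{eq:large} holds for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bounds follow from Theorem~\ref{th:lower}, by giving weight~1 to every arc of a tournament that cannot occur.

For the upper bounds, put $L=\log n$ and apply Theorem~\ref{th:upper}. Under $\ell_1$, take $d=\lceil\lambda(n)\rceil+7$. Then $2^{d-4}\ge8L/(\log L)^2$ and $q=(\frac14+o(1))(\log L)^2$, so $q\,2^{d-4}\ge L$ for large $n$. Under $\ell_\infty$, take $d=2\lceil\sqrt L\rceil+2$, so that $q\ge L$.
\end{proof}

\section{Conclusion}

To induce all weighted tournaments on $n$ candidates with weights of the same parity, two dimensions suffice under $\ell_2$~\cite{source}. We have shown that $\Theta(\sqrt{\log n})$ dimensions are necessary and sufficient under $\ell_\infty$, and $\log\log n-2\log\log\log n+O(1)$ under $\ell_1$. Up to a constant factor in the first case and an additive constant in the second, it makes no difference whether the margins or only their signs are prescribed, nor whether the candidates are placed before or after the tournament is known.

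Two questions remain open:
\begin{itemize}
\item Our bounds on $\delta_\infty(n)$ differ asymptotically by a factor of~2. Does $\delta_\infty(n)/\sqrt{\log n}$ converge, and to what limit?
\item We have placed no limit on the size of the electorate. How does the required dimension grow when the number of voters is restricted, for instance to $O(n^2)$ for ordinary tournaments?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bogomolnaia} A.~Bogomolnaia and J.-F.~Laslier. Euclidean preferences. \emph{Journal of Mathematical Economics}, 43(2):87--98, 2007.

\bibitem{chen} J.~Chen, M.~N\"ollenburg, S.~Simola, A.~Villedieu and M.~Wallinger. Multidimensional Manhattan preferences. In \emph{LATIN 2022}, pages 273--289.

\bibitem{twocrossing} A.~Constantinescu and R.~Wattenhofer. Voting in two-crossing elections. arXiv:2205.00474, 2022.

\bibitem{cover} T.~M.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334, 1965.

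\bibitem{debord} B.~Debord. Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees. \emph{Math\'ematiques et Sciences Humaines}, 97:5--17, 1987.

\bibitem{erdosmoser} P.~Erd\H{o}s and L.~Moser. On the representation of directed graphs as unions of orderings. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 9:125--132, 1964.

\bibitem{source} B.~Escoffier, O.~Spanjaard and M.~Tydrichov\'a. Weighted majority tournaments and Kemeny ranking with 2-dimensional Euclidean preferences. arXiv:2106.13054, 2021.

\bibitem{plane} B.~Escoffier, O.~Spanjaard and M.~Tydrichov\'a. Euclidean preferences in the plane under $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. arXiv:2202.03185, 2022.

\bibitem{lassota} A.~Lassota, A.~Vetta and B.~von Stengel. The Condorcet dimension of metric spaces. arXiv:2410.09201, revised version.

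\bibitem{mcgarvey} D.~C.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21(4):608--610, 1953.

\bibitem{muroga} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{stearns} R.~Stearns. The voting problem. \emph{American Mathematical Monthly}, 66(9):761--763, 1959.

\bibitem{zeitlin} J.~Zeitlin and C.~Coupette. Real preferences under arbitrary norms. arXiv:2508.09046, 2025.

\end{thebibliography}

\end{document}
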